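# Risk Aversion Between Two Variable Flowers: A Sharp Bound for Gaussian Rewards Under General Choice Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that chooses according to running averages of past rewards tends to avoid variable options. Niv, Joel, Meilijson, and Ruppin (2002) proved this, and showed that the effect grows with the learning rate, when one of two options is constant and the reciprocal of the choice function is convex. We allow both options to vary. The choice rule may be any function of the difference between the two estimates, subject to an integrability condition that every positive exploration floor ensures.

Suppose that the riskier option adds independent noise to the safer one, and that the safer one is Gaussian or the learning rate is one. The frequency formula of Niv et al. then extends to a sharp inequality, which gives risk aversion for symmetric noise and unbiased rules. For two Gaussian options with mean difference $d$, variances $\sigma_1^2>\sigma_2^2$ and learning rate $\eta$, the long-run odds of choosing the riskier option under an unbiased rule are at most

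$$\exp\left\{\frac{d^2(2-\eta)}{2\eta(\sigma_1^2-\sigma_2^2)}\right\}.$$

Exactly one rule, a logistic one, attains this ceiling. For $d\ne0$ the ceiling falls strictly with the learning rate, although for a fixed rule the ordering by learning rate can reverse. For arbitrary rewards with equal means and different finite positive variances, we prove that $\varepsilon$-greedy choice is risk-averse at all sufficiently small learning rates.

## 1 Introduction

In reinforcement learning (RL), an animal's choices determine which of its estimates get corrected. An overrated food source is revisited and reassessed, while an underrated one is left alone. March (1996) showed numerically that this asymmetry can produce risk aversion, and Denrell and March (2001) named it the hot stove effect. It offers an account, free of utility functions, of the preference of bumblebees for constant flowers (Real, 1991).

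Niv et al. (2002) made the account rigorous for a bee choosing between a constant flower and a variable one of equal mean. They showed that the frequency of visits to the variable flower is

$$f=\frac{1}{E[1/p(Z)]},\tag{1}$$

where $p$ is the choice function and $Z$ is an exponentially weighted average of the flower's deviations from its mean. For convex $1/p$, they deduced that $f$ is at most one half and decreases with the learning rate. Their argument needs the weight of one flower to stand still. For two variable flowers they reported risk aversion in simulations, and noted that their proof does not apply (their footnote 2).

Later work has taken several directions. Denrell (2005, 2007) developed the stationary theory of such learners, including closed formulas for logistic choice. He showed that a sure reward can come to be preferred to a symmetric gamble, and that negative skew can produce risk seeking. The logistic calculation also works for several variable options, but it depends on a factorization that other functions of the weight difference lack. Oyarzun and Sarin (2013) characterized rules for updating choice probabilities that move toward safer actions in expectation. Vivanti, Sohlberg-Baris, Cohen, and Cohen (2019) described how Q-learning becomes trapped in low-variance actions. Haupt and Narayanan (2022) proved risk aversion for $\varepsilon$-greedy choice with sample averages and vanishing exploration, again with one deterministic action, and studied the remaining case by simulation. Denrell (2024) extended the bias in beliefs to policies that reduce sampling without stopping it.

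These results leave a basic question: **when both flowers vary, what does learning alone imply about risk taking, whatever the shape of the choice rule?** The difficulty is that the two weights become dependent, and no general formula for their joint law is available. We avoid computing it. For Gaussian flowers the odds of visiting one flower over the other turn out to be the minimum of a quadratic functional, and different environments can be compared through this functional.

Section 2 describes the model. Section 3.1 extends equation (1) to two variable flowers. Section 3.2 finds the optimal choice rule and orders its performance by learning rate. Section 3.3 gives orderings for a fixed rule, and section 3.4 treats general reward distributions under slow learning. Section 4 discusses the results, and the Appendix contains the proofs.

## 2 The Model

Flower $i\in\{1,2\}$ yields independent rewards distributed as an integrable variable $X_i$. The bee holds weights $W_1,W_2$. In each trial it visits flower 1 with probability $p(W_1-W_2)$, where $p:\mathbb R\to(0,1)$ is a Borel function, and otherwise visits flower 2. We write $q=1-p$. Only the visited flower's weight changes:

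$$\Delta W_i=\eta_i(X_i-W_i),\qquad 0<\eta_i\le1.\tag{2}$$

Unless stated otherwise, $\eta_1=\eta_2=\eta$.

Let $V_i=\eta_i\sum_{n\ge0}(1-\eta_i)^nX_{i,n}$, with all rewards independent, and let $m$ be the law of $(V_1,V_2)$. We use two terms for choice rules:

- A rule is **unbiased** if $p(-t)=1-p(t)$, so that it has no color preference.
- A rule is **admissible** if $E[1/(pq)(V_1-V_2)]<\infty$.

Every rule bounded away from 0 and 1 is admissible. An example is the $\varepsilon$-greedy rule, which equals $\varepsilon$, $\frac12$ and $1-\varepsilon$ for negative, zero and positive $t$, with $0<\varepsilon<\frac12$. The logistic rule $p(t)=1/(1+e^{-\beta t})$ is admissible for Gaussian or bounded rewards. We assume no convexity, and assume monotonicity or continuity only where stated.

Except in section 3.4, the initial weights have a law absolutely continuous with respect to $m$. For nondegenerate Gaussian flowers this allows any initial density. In the settings of sections 3.1–3.3, the fraction of visits to flower 1 then converges almost surely to a constant $f\in(0,1)$ (Lemmas 1–3).

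## 3 Results

### 3.1 Emergence of Risk Aversion Between Two Variable Flowers

Let $F(z)$ be the frequency of visits to a flower paying $X_2+z$ when it competes with an independent flower paying $X_2$. Thus $F$ is the bee's long-run response to a difference in mean between two equally risky flowers. It is defined whenever $p$ is admissible for that pair.

**Theorem 1.** *Let $X_1$ be distributed as $X_2+\xi$, where $\xi$ is integrable and independent of $X_2$. Suppose that $X_2$ is Gaussian (possibly constant), or that $\eta=1$. Put $Z=\eta\sum_{n\ge0}(1-\eta)^n\xi_n$, with $\xi_n$ independent copies of $\xi$. For every admissible rule, $F(Z)$ is defined almost surely and*

$$f\le\frac1{E[1/F(Z)]}.\tag{3}$$

*Equality holds, with $F=p$, if $X_2$ is constant or the rule is logistic.*

Equation (1) is the case of a constant second flower. When that flower varies, the long-run response $F$ takes the place of the choice function.

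**Corollary.** *In Theorem 1, if the rule is unbiased and $\xi$ is symmetric about zero, then $f\le\frac12$. The inequality is strict if, in addition, $X_2$ is a nondegenerate Gaussian, $\xi$ is not identically zero, and $p$ is nondecreasing and nonconstant.*

At this generality a zero mean cannot replace symmetry. With a constant second flower, $\eta=1$ and $\varepsilon$-greedy choice, noise that is positive with probability near one gives $f$ near $1-\varepsilon$, by (1). This is the skewness effect of Denrell (2007).

### 3.2 The Optimal Choice Rule and Its Ordering by Learning Rate

If the riskier flower is also the richer one, avoiding it costs nectar. The next theorem determines exactly how much of this cost a better choice rule can remove.

**Theorem 2.** *Let $X_i\sim N(\mu_i,\sigma_i^2)$ with $\sigma_1>\sigma_2\ge0$. Put*

$$d=\mu_1-\mu_2,\qquad s=\frac{\eta}{2-\eta}(\sigma_1^2-\sigma_2^2).$$

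*Every admissible unbiased rule satisfies*

$$\frac f{1-f}\le\exp\left(\frac{d^2}{2s}\right).\tag{4}$$

*Equality holds if and only if $p(t)=1/(1+e^{-dt/s})$ for almost every $t$.*

When $d=0$, **every admissible unbiased rule other than a fair coin toss is strictly risk-averse, at every learning rate.**

When $d>0$, the logistic rule of slope $d/s$ is the unique maximizer of long-run intake among these rules. **The highest attainable frequency of visits to the richer flower decreases strictly with the learning rate.** For example, let $d=\frac12$ and $\sigma_1^2-\sigma_2^2=1$. At $\eta=0.1$ the best rule visits the richer flower in about 91% of trials. At $\eta=0.8$, roughly the rate evolved in the simulations of Niv et al., none of these rules reaches 55%.

### 3.3 Orderings for a Fixed Choice Rule

For Gaussian flowers with separate learning rates, write $\tau_i^2=\operatorname{Var}V_i=\sigma_i^2\eta_i/(2-\eta_i)$.

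**Theorem 3.** *Consider two settings with Gaussian flowers, one marked by primes, and a rule admissible in both. The rule need not be unbiased. Suppose that*

$$\eta_1'\ge\eta_1,\qquad \eta_2'\le\eta_2,\qquad \tau_1'^2-\tau_1^2=\tau_2^2-\tau_2'^2=\delta\ge0.$$

*If the mean differences $d,d'$ agree, then $f'\le f$. For arbitrary means and $\delta>0$,*

$$\frac{f'}{1-f'}\le\frac f{1-f}\exp\left(\frac{(d'-d)^2}{4\delta}\right).\tag{5}$$

Thus, at fixed means, transferring weight variance or learning speed to a flower never increases its share. In particular, suppose two Gaussian flowers have identical rewards and the rule is admissible and unbiased. Comparing the setting with its mirror image shows that the flower learned about faster is visited at most half of the time.

One might hope that raising a *common* learning rate also lowers $f$ for each fixed rule, as it does in the theorem of Niv et al. With two variable flowers this is false.

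**Proposition.** *With equal means and flower 1 the riskier, raising the common learning rate can raise $f$:*

*(a) for two all-or-nothing flowers under a logistic rule, for which $1/p$ is convex;*

*(b) for any Gaussian flowers with $\sigma_1>\sigma_2>0$ and any two given learning rates, under $\varepsilon$-greedy choice with $\varepsilon$ close enough to $\frac12$.*

### 3.4 General Rewards Under Slow Learning

At small learning rates neither normality nor additive noise is needed. The weights fluctuate on the scale $c_\eta=\sqrt{\eta/(2-\eta)}$, so we express the choice rule on that scale.

**Theorem 4.** *Let $X_1,X_2$ have equal means and finite variances $\sigma_1^2>\sigma_2^2>0$. Let $p$ be unbiased, almost everywhere continuous, bounded away from 0 and 1, and not almost everywhere equal to $\frac12$. Let the bee with learning rate $\eta$ use the rule $p(t/c_\eta)$, from any deterministic initial weights. As $\eta\to0$, the upper and lower long-run limits of its expected fraction of visits to flower 1 both tend to a number $f_*<\frac12$ that depends only on $p,\sigma_1,\sigma_2$.*

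Rescaling does not change the $\varepsilon$-greedy rule. An $\varepsilon$-greedy bee that learns slowly enough therefore prefers the flower of smaller variance, whatever the skewness of the rewards. This covers the all-or-nothing flowers in the footnote of Niv et al.

## 4 Discussion

For Gaussian rewards, risk aversion does not depend on the curvature or even the monotonicity of the choice function. It arises because each weight is refreshed only when its flower is visited. The logistic function is often adopted for convenience. Theorem 2 gives it a normative role: when reward and risk go together, it is the best admissible unbiased way to act on the difference of two running averages.

The method borrows familiar ideas. The functional in Lemma 2 is analogous to the Dirichlet principle for effective conductivity (Jikov, Kozlov, & Oleinik, 1994). Comparing Markov kernels through their quadratic forms follows Peskun (1973), and bounding a nonreversible problem by a reversible one is a known device for capacities (Gaudillière & Landim, 2014). The contraction estimate used for Theorem 4 is in the spirit of Cordes (1956). To our knowledge, the variational formula for choice frequencies and the resulting bounds are new.

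The results concern two flowers, monosynaptic learning, and rules that depend on the weight difference. They do not settle the case of a non-Gaussian safer flower at intermediate learning rates under a general rule. There the safer flower's weight need not be a reversible process, which Lemma 2 requires.

In summary, the learning explanation of risk aversion does not need a constant alternative. For Gaussian flowers it yields an exact limit on risk taking, set by the rewards and the learning rate.

## APPENDIX

## Mathematical Analysis – A Variational Formula for the Frequency of Visits

### A.1 Stationary weights

We let each flower carry a state that determines its weight. On a visit to flower $i$, its state moves by a Markov kernel $P_i$ with stationary law $m_i$. Every state used below consists of one or two running averages. These forget their initial values, so the only integrable $P_i$-invariant functions are constants.

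Expectations and real inner products refer to $m=m_1\otimes m_2$. The operators $P_i$ and $A_i=I-P_i$ act on their own coordinates, so operators with different indices commute. Put

$$k=q/p,\qquad r=(1-f)/f.$$

A density $\rho$ with respect to $m$ is stationary for the bee exactly when

$$A_1^*(p\rho)+A_2^*(q\rho)=0.\tag{6}$$

**Lemma 1.** *If (6) has a nonzero solution in $L^1(m)$, then all such solutions are multiples of one probability density $\rho>0$. The fraction of visits to flower 1 converges almost surely to $f=E[p\rho]$.*

**Proof.** The map $\rho\mapsto P_1^*(p\rho)+P_2^*(q\rho)$ is positive and preserves integrals. Hence if $\rho$ is a fixed point, so is $\rho^+$. Let $B=\{\rho^+=0\}$. Stationarity gives

$$E[\rho^+(pP_11_B+qP_21_B)]=0.$$

So $P_i1_B\le1_B$ for both $i$, with equality because the integrals agree. Then $1_B$ depends on neither coordinate, and $m(B)$ is 0 or 1. The same holds for $\rho^-$, so each nonzero solution has one strict sign almost everywhere. The difference of two normalized solutions must therefore vanish.

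If $C$ is an invariant set of the stationary chain, $\rho1_C$ solves (6), so $C$ is trivial. The ergodic theorem makes the averages of the choice probabilities converge to $E[p\rho]$. The strong law for bounded martingale differences transfers this to the choices. Since $\rho>0$, the conclusion holds for every initial law absolutely continuous with respect to $m$. ∎

For an admissible logistic rule, $\rho\propto e^{-\beta w_1}+e^{-\beta w_2}$ solves (6), because $p\rho$ depends only on $w_2$ and $q\rho$ only on $w_1$. This recovers the known formula (cf. Denrell, 2007)

$$r=\frac{Ee^{-\beta V_1}}{Ee^{-\beta V_2}}.\tag{7}$$

### A.2 The variational formula

Call a kernel *regular* if it is self-adjoint and positive semidefinite, with norm less than one on functions of mean zero. Three kinds of flower have regular kernels:

- For a Gaussian flower, Mehler's formula gives $P h_j=(1-\eta)^jh_j$, where $h_j$ are the orthonormal Hermite polynomials of the stationary weight.
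- For any flower with $\eta=1$, $P$ is the projection onto constants.
- For a constant flower, the space contains only constants.

Suppose $P_2$ is regular. Let $H_0$ consist of the functions in $L^2(m)$ whose average over the second coordinate is zero, and let $\Pi$ be the orthogonal projection onto $H_0$. On $H_0$, $A_2$ is positive with a bounded inverse. For $u\in1+H_0$ define

$$J(u)=E[ku^2]+\langle\chi,A_1\chi\rangle,\qquad\chi=A_2^{-1/2}(u-1).\tag{8}$$

The second term is nonnegative because $P_1$ is a contraction.

**Lemma 2.** *Let $P_2$ be regular and $p$ bounded away from 0 and 1. A stationary density exists, $u=p\rho/f$ belongs to $1+H_0$, and $r=J(u)$. If $P_1$ is also self-adjoint, then*

$$r=\min_{1+H_0}J.\tag{9}$$

**Proof.** The operator $T=A_1^*A_2^{-1}$ is bounded on $H_0$ and has a nonnegative quadratic form. Since $k$ is bounded above and away from zero, the Lax–Milgram theorem gives $\varphi\in H_0$ with

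$$\Pi\big(k(1+\varphi)\big)+T\varphi=0.\tag{10}$$

Put $u=1+\varphi$. Apply $A_2$ to (10). Since $A_2\Pi=A_2$ and $A_1^*1=0$,

$$A_1^*u+A_2(ku)=0.\tag{11}$$

Thus $u/p=u+ku$ is a nonzero solution of (6). By Lemma 1 and $Eu=1$, we have $u=p\rho/f$ and $E[ku]=r$. The inner product of (10) with $\varphi$ now reads

$$E[ku^2]-r+\langle\varphi,T\varphi\rangle=0,$$

which is $r=J(u)$.

If $P_1$ is self-adjoint, so is $T$. For $\psi\in H_0$, equation (10) then gives

$$J(u+\psi)-J(u)=E[k\psi^2]+\langle\psi,T\psi\rangle\ge0.\qquad∎$$

Let $p_\varepsilon$ be $p$ clipped to $[\varepsilon,1-\varepsilon]$, and mark the corresponding quantities by $\varepsilon$. Clipping preserves unbiasedness and monotonicity.

**Lemma 3.** *If $P_2$ is regular and $p$ is admissible, a stationary density exists. As $\varepsilon\to0$, $f_\varepsilon\to f$, and $u_\varepsilon\to u=p\rho/f$ weakly in $L^1(m)$.*

**Proof.** Lemma 2 gives $E[k_\varepsilon u_\varepsilon^2]\le r_\varepsilon$, that is,

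$$E[p_\varepsilon q_\varepsilon\rho_\varepsilon^2]\le f_\varepsilon(1-f_\varepsilon)\le\tfrac14.$$

Since $p_\varepsilon q_\varepsilon\ge pq$, the Cauchy–Schwarz inequality yields, for every measurable $B$,

$$E[1_B\rho_\varepsilon]\le\tfrac12\,E[1_B/(pq)]^{1/2}.$$

The densities are therefore uniformly integrable, and so relatively weakly compact in $L^1$. As $p_\varepsilon\to p$ uniformly, each limit point is a probability density solving (6). By Lemma 1 there is only one. ∎

### A.3 Freezing the extra noise

Let the state of flower 1 be a pair $(x,z)$, with weight $x+z$. On a visit, $x$ and $z$ move independently by kernels $K$ and $M$. Let $Z$ have the stationary law of $z$. The kernel $M$ need not be self-adjoint.

**Lemma 4.** *Let $P_2$, $K$ and $K_0$ be regular, where $K$ and $K_0$ have the same stationary law and $K\le K_0$ as operators. Let $r_0(z)$ be the value of $r$ when $z$ is held fixed and $x$ moves by $K_0$. For every admissible rule,*

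$$r\ge E\,r_0(Z).\tag{12}$$

*If the rule is bounded away from 0 and 1, then more precisely*

$$r\ge E\,r_0(Z)+\Gamma,\qquad\Gamma=\langle\chi,K(I-M)\chi\rangle\ge0,\tag{13}$$

*where $\chi$ corresponds to $u=p\rho/f$ in (8).*

**Proof.** Start with a rule bounded away from 0 and 1, and write

$$A_1=I-KM=(I-K_0)+(K_0-K)+K(I-M).$$

The middle term is positive semidefinite. Since $M$ is a contraction commuting with $K$,

$$\Gamma=\langle K^{1/2}\chi,(I-M)K^{1/2}\chi\rangle\ge0.$$

Let $J_z$ be the functional (8) of the problem with $z$ fixed, and let $u_z$ be the section of $u$ at $z$. For almost every $z$, this section lies in the domain of $J_z$. Lemma 2 gives

$$r=J(u)\ge E[J_Z(u_Z)]+\Gamma.$$

The problem with $z$ fixed has self-adjoint kernels, so (9) gives $J_z(u_z)\ge r_0(z)$. This proves (13). The function $r_0$ is measurable, since the infimum in (9) can be taken over a countable dense set.

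For a general admissible rule, Fubini's theorem shows that the problem with $z$ fixed is admissible for almost every $z$. Apply (13) to $p_\varepsilon$, then use Lemma 3 and Fatou's lemma. ∎

### A.4 Risk aversion and the sharp ceiling

**Proof of Theorem 1.** Split each reward of flower 1 into a copy of $X_2$ and a copy of $\xi$, and let $x,z$ be their running averages. Lemma 4 applies with $K=K_0$ a copy of $P_2$, and $r_0=(1-F)/F$. Adding one to both sides of (12) gives (3).

If $X_2$ is constant, $\rho\propto1/p$ solves (6), giving $F=p$ and equality. For the logistic rule, (7) gives $r=Ee^{-\beta Z}$ and $r_0(z)=e^{-\beta z}$. ∎

**Proof of the Corollary.** For an unbiased rule, exchanging the flowers shows that the domain of $r_0$ is symmetric and

$$r_0(-z)=1/r_0(z).\tag{14}$$

Since $Z$ is symmetric,

$$r\ge\tfrac12E\big[r_0(Z)+1/r_0(Z)\big]\ge1.$$

For strictness it suffices to show that $r_0(z)<r_0(-z)$ for each $z>0$ in the domain. Let $D$ be the difference of two independent copies of $V_2$. It is a nondegenerate Gaussian, and $p$ has a point of increase. So for some $c>0$ the event

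$$B=\{c\le k(D+z)\le k(D-z)-c,\quad k(D-z)\le1/c\}$$

has positive probability. Use the minimizer $u_\varepsilon$ for shift $-z$ as a trial function for shift $z$. As $k_\varepsilon$ is nonincreasing, for small $\varepsilon$ we get

$$r_{0,\varepsilon}(z)\le r_{0,\varepsilon}(-z)-cE[1_Bu_\varepsilon^2]\le r_{0,\varepsilon}(-z)-c\,(E[1_Bu_\varepsilon])^2.$$

By Lemmas 1 and 3, $E[1_Bu_\varepsilon]$ has a positive limit. ∎

**Proof of Theorem 2.** Theorem 1 applies with $Z\sim N(d,s)$. Let $g$ be the density of $Z$. By (14) and the inequality of arithmetic and geometric means,

$$r\ge E\,r_0(Z)=\frac12\int\left[r_0(z)g(z)+\frac{g(-z)}{r_0(z)}\right]dz\ge\int\sqrt{g(z)g(-z)}\,dz=e^{-d^2/(2s)}.\tag{15}$$

This is (4). For the logistic rule, (7) gives $r=\exp(-\beta d+\beta^2s/2)$, which attains the bound exactly at $\beta=d/s$.

It remains to show that equality forces a logistic rule. If $\sigma_2=0$, then $r_0=k$, and equality in (15) gives $k(z)=e^{-dz/s}$ almost everywhere. Assume $\sigma_2>0$, and put

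$$\theta=1-\sigma_2^2/\sigma_1^2,\qquad a_0=0,\qquad a_i=1-(1-\eta)^i\quad(i\ge1).$$

*Step 1: a remainder term.* Take an unbiased rule bounded away from 0 and 1. Expand its function $u$ in the Hermite bases of the two weights:

$$u=\sum_{i,j}u_{ij}h_i(w_1)h_j(w_2).$$

Here $KM$ is self-adjoint and acts on functions of $x+z$ as the kernel of $W_1$. By uniqueness, the function $u$ of Lemma 4 is this same function evaluated at $w_1=x+z$.

Let $E_x$ denote averaging over $x$. Then $K\ge E_x$, and both operators commute with $I-M\ge0$. Also $E_xh_i(x+z)=\theta^{i/2}h_i(z)$, each polynomial being normalized for its own variable. Hence $\Gamma\ge\langle E_x\chi,(I-M)E_x\chi\rangle$, and (13) and (15) give

$$r\ge e^{-d^2/(2s)}+\sum_{i,j\ge1}\frac{a_i}{a_j}\,\theta^iu_{ij}^2.\tag{16}$$

*Step 2: equality removes the dependence on $w_1$.* Let an admissible unbiased rule attain (4), and apply (16) to $p_\varepsilon$. The sum tends to zero by Lemma 3. We have $a_i/a_j\ge\eta$ for $i,j\ge1$, and the coefficients with $i\ge1$, $j=0$ vanish. Therefore

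$$\big\|E[u_\varepsilon\mid Z,V_2]-E[u_\varepsilon\mid V_2]\big\|_2\to0.$$

By weak $L^1$ convergence, $\tilde u=u-E[u\mid V_2]$ satisfies $E[\tilde u\mid Z,V_2]=0$. So for almost every $w_2$,

$$E[\tilde u(V_1,w_2)e^{\mathrm itZ}]=0\quad\text{for all real }t.$$

Now $Z$ is $\theta V_1$ plus an independent Gaussian, whose characteristic function has no zeros. Uniqueness of Fourier transforms gives $\tilde u=0$. Thus $u=u(w_2)$, and (11) shows that $ku=v(w_1)$ for some function $v$.

*Step 3: the functional equation.* We have, almost everywhere,

$$k(w_1-w_2)=v(w_1)/u(w_2),\qquad u,v>0.\tag{17}$$

For each $b$, the increment $\log k(t+b)-\log k(t)$ at $t=w_1-w_2$ depends on $w_1$ alone. It is therefore almost everywhere a constant $c(b)$. The function $c$ is measurable and additive, hence linear, so $\log k$ is affine almost everywhere. Unbiasedness removes the intercept, and the rule is logistic. ∎

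### A.5 Orderings for a fixed rule

**Proof of Theorem 3.** Let $r_0(z)$ refer to Gaussian flowers with weight variances $\tau_1^2,\tau_2'^2$, learning rates $\eta_1,\eta_2'$, and mean difference $z$.

In the primed setting, split the first weight into independent Gaussian running averages of variances $\tau_1^2$ and $\delta$, both with rate $\eta_1'$. Since $(1-\eta_1')^j\le(1-\eta_1)^j$, Lemma 4 gives

$$r'\ge E\,r_0(Z'),\qquad Z'\sim N(d',\delta).$$

In the unprimed setting, split the second weight into parts of variances $\tau_2'^2$ and $\delta$. Since $\eta_2\ge\eta_2'$, Lemma 4 with the flowers exchanged gives

$$1/r\ge E[1/r_0(Z)],\qquad Z\sim N(d,\delta).$$

Multiply these inequalities. If $d=d'$, the Cauchy–Schwarz inequality gives $r'/r\ge1$. If $\delta>0$ and $g,g'$ are the densities of $Z,Z'$, it gives

$$\frac{r'}r\ge\left(\int\sqrt{gg'}\right)^2=e^{-(d'-d)^2/(4\delta)}.\qquad∎$$

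**Proof of the Proposition.** (a) Let flower 1 pay 4 with probability $\frac14$ and flower 2 pay 2 with probability $\frac12$, each paying zero otherwise. By (7),

$$r=\prod_{n\ge0}G\big(\beta\eta(1-\eta)^n\big),\qquad G(t)=\frac{3+e^{-4t}}{2+2e^{-2t}}.$$

For $t\ge0$ we have $1\le G(t)<\frac32$, with $G(0)=1$ and $G(\infty)=\frac32$. Hence $r<\frac32$ at $\eta=1$, while for each $\eta<1$, $r\to\infty$ as $\beta\to\infty$.

(b) Write $k=e^{-bS}$, where $S=\operatorname{sign}(w_1-w_2)$ and $b=\log((1-\varepsilon)/\varepsilon)$. Let $S_{ij}$ be the Hermite coefficients of $S$, so that $S_{00}=0$ and $\sum S_{ij}^2=1$. By (10), as $b\to0$,

$$\begin{aligned}r&=Ek-\langle\Pi k,(\Pi k\Pi+T)^{-1}\Pi k\rangle\\&=1+\frac{b^2}2-b^2\sum_{i\ge0,\,j\ge1}S_{ij}^2\frac{a_j}{a_i+a_j}+O(b^3)\\&=1+\frac{b^2}2\sum_{i>j\ge0}(S_{ij}^2-S_{ji}^2)\frac{a_i-a_j}{a_i+a_j}+O(b^3).\end{aligned}$$

The Hermite addition formula gives $S_{ji}^2=(\sigma_2/\sigma_1)^{2(i-j)}S_{ij}^2$, and these coefficients do not depend on $\eta$. Also $S_{21}\ne0$, since the sign function has a nonzero third Hermite coefficient.

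The terms with $j=0$ do not depend on $\eta$. For $i>j\ge1$ and $\lambda=1-\eta$, the ratio

$$\frac{a_i}{a_j}=1+\frac{\lambda^j+\dots+\lambda^{i-1}}{1+\dots+\lambda^{j-1}}$$

increases strictly with $\lambda$. The coefficient of $b^2$ therefore decreases strictly with $\eta$. ∎

### A.6 Slow learning

**Proof of Theorem 4.** Let $\mu$ be the common mean, and choose $\varepsilon>0$ with $\varepsilon\le p\le1-\varepsilon$. Use the coordinates

$$x=\frac{W_1-\mu}{\sigma_1c_\eta},\qquad y=\frac{W_2-\mu}{\sigma_2c_\eta}.$$

The choice probability is then $p(\sigma_1x-\sigma_2y)$ for every $\eta$. A visit to flower 1 replaces $x$ by $(1-\eta)x+\sqrt{\eta(2-\eta)}\,\zeta$, where $\zeta$ is the standardized reward, and similarly for $y$. Let $\gamma$ be the standard Gaussian law.

*Step 1: a limiting equation.* The expected one-step change of $x^2$ is

$$p\,\eta(2-\eta)(1-x^2)\le\eta(2-\eta)(1-\varepsilon x^2).$$

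So the upper long-run limit of $Ex^2$ is at most $1/\varepsilon$, and likewise for $y$.

Take any sequence $\eta\to0$. Let $\pi_\eta$ be the average law of the first $N_\eta$ states. Choose $N_\eta$ so that $\eta N_\eta\to\infty$, both second moments are at most $2/\varepsilon$, and $\int p\,d\pi_\eta$ is within $\eta$ of the upper (or lower) long-run expected frequency. By tightness, along a subsequence $p\pi_\eta\to\nu_1$ and $q\pi_\eta\to\nu_2$ weakly. The sum $\pi=\nu_1+\nu_2$ is a probability measure, and $\varepsilon\pi\le\nu_i\le(1-\varepsilon)\pi$.

Put $L_x=\partial_x^2-x\partial_x$, and define $L_y$ likewise. For smooth compactly supported $\phi$, Taylor's formula and $E\zeta^2=1$ give $(P_1\phi-\phi)/\eta\to L_x\phi$ uniformly, and similarly for $P_2$. The expected increments of $\phi$ telescope, so their average is at most $2\|\phi\|_\infty/N_\eta=o(\eta)$ in absolute value. Hence

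$$\int L_x\phi\,d\nu_1+\int L_y\phi\,d\nu_2=0.\tag{18}$$

*Step 2: the limit has a density.* By cutting off in $y$, (18) extends to test functions of $x$ alone. The $x$-marginal $\omega$ of $\nu_1$ therefore solves $\omega''+(x\omega)'=0$ in distributions. The nonnegative solutions are multiples of $\gamma$. The same holds for the $y$-marginal of $\nu_2$, so both marginals of $\pi$ are at most $\gamma/\varepsilon$.

All polynomials are thus integrable, and a further cutoff extends (18) to them. Let $\pi_{ij}$ and $\Delta_{ij}$ be the integrals of $h_i(x)h_j(y)$ against $\pi$ and $\Delta=\nu_1-\nu_2$. Since $L_xh_i=-ih_i$,

$$(i+j)\pi_{ij}=(j-i)\Delta_{ij}.\tag{19}$$

For $0<t<1$, smooth $\pi$ and $\Delta$ by the positive Mehler kernel that multiplies the $(i,j)$ coefficient by $t^{i+j}$. Started at $(x,y)$, this kernel has $L^2(\gamma\otimes\gamma)$ norm

$$\Big(\sum_it^{2i}h_i(x)^2\Big)^{1/2}\Big(\sum_jt^{2j}h_j(y)^2\Big)^{1/2}.$$

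This is $\pi$-integrable by the marginal bounds and Cauchy–Schwarz. The smoothed measures therefore have $L^2$ densities $\rho_t,\Delta_t$, with $|\Delta_t|\le(1-2\varepsilon)\rho_t$. By (19) and Parseval's identity,

$$\|\rho_t-1\|_2\le\|\Delta_t\|_2\le(1-2\varepsilon)\|\rho_t\|_2.$$

Hence $\|\rho_t\|_2\le1/(2\varepsilon)$. Letting $t\to1$ shows that $\pi$ has an $L^2$ density $\rho$. The discontinuities of the choice probability are then $\pi$-null, so $\nu_1=p\pi$ and $\nu_2=q\pi$.

*Step 3: the limit is unique.* If $\psi$ is the difference of two such densities, (19) gives

$$\|\psi\|_2\le\|(p-q)\psi\|_2\le(1-2\varepsilon)\|\psi\|_2,$$

so $\psi=0$. Thus $\rho$ and $f_*=\int p\,d\pi$ depend only on $p,\sigma_1,\sigma_2$. This proves the asserted convergence.

*Step 4: the limit is below one half.* Steps 1–3 also apply to the stationary laws for Gaussian flowers with the same variances. These laws are tight, since integrating (6) over either coordinate bounds their marginals by $\gamma/\varepsilon$. Their functions $u$ are bounded in $L^2$ by Lemma 2, so they converge weakly in $L^2$ to $u_*=p\rho/f_*$. Apply (16) with $d=0$. Since $a_i/a_j\to i/j$, Fatou's lemma gives

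$$\frac{1-f_*}{f_*}\ge1+\sum_{i,j\ge1}\frac ij\,\theta^i(u_*)_{ij}^2.$$

Thus $f_*\le\frac12$. Suppose that equality holds. Equation (19) is equivalent to $i(u_*)_{ij}+j(ku_*)_{ij}=0$. Together with the vanishing of the sum, it shows that $u_*$ depends only on $y$ and $ku_*$ only on $x$. Since $k>0$ and $u_*$ is nonnegative and nonzero, both functions are positive almost everywhere.

This is equation (17), so the rule is logistic. A logistic rule bounded away from 0 and 1 is the constant $\frac12$, which was excluded. ∎
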